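# Bootstrap Loss Estimators and Confidence Sets for Arbitrary Penalties

Claude

*Autonomous unpublished manuscript*

A Gaussian mean in $R^n$ is estimated by globally minimizing a penalized sum of squares. The penalty is any non-negative function fixed in advance, so best-subset regression in any design and the posterior mean for any proper prior are included. Given independent copies of the noise, we construct bootstrap confidence sets with guaranteed, nearly exact coverage for every $n$ and every mean. Each set lies in an explicit ball centered at the estimator computed from the unperturbed data. Suppose that the noise covariance is bounded and that the minimized criterion at the true mean is $O(n)$. Then the normalized squared radius equals the realized loss up to $O_p(n^{-1/6})$, and data-based choice among $\exp\{o(n^{1/2})\}$ penalties attains the smallest candidate risk asymptotically. Under the same bounds, Breiman's little bootstrap estimates loss consistently, uniformly over penalties, if and only if its relative perturbation variance $h\le1$ satisfies $n^{-1}\ll h\ll n^{-1/2}$. No method achieves a uniform rate better than $n^{-1/3}$. For white noise and any prior with second moment $O(n)$, the ball around the posterior mean has asymptotically the smallest possible radius under that prior.

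*Key words and phrases.* Best-subset selection, exchangeability, geometric loss, little bootstrap, non-convex regularization.

## 1. Introduction

When there are as many unknown parameters as observations, a common strategy is to form a family of penalized or Bayes estimators, estimate their errors, and keep the one that looks best. Beran (1994) asked how to center a trustworthy confidence set at the outcome. He answered the question for estimators that retain the coordinates in a fixed number of intervals, when the limiting risk has a unique minimizer. He also showed that the obvious bootstrap schemes fail there. His remedy, a shrunken resampling model, is fitted to the algebra of that example.

This paper answers the question for every fixed non-negative penalty. We observe

$$X=\xi+Z,\qquad Z\sim N(0,\Sigma),\qquad \xi\in R^n. \tag{1.1}$$

The loss of $t\in R^n$ is $L(t)=n^{-1}|t-\xi|^2$. A *penalty* is a non-random function $J:R^n\to[0,\infty]$ that is finite somewhere. Put

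$$q(x,t)=|x-t|^2+J(t),\qquad Q(x)=\inf_t q(x,t). \tag{1.2}$$

A *penalized estimator* is a measurable minimizer $\hat\xi(x)$ of $q(x,\cdot)$. We write $\hat\xi$ for $\hat\xi(X)$. The class contains:

- $C_p$-selection from any collection of subspaces;
- best-subset regression with any number of regressors;
- least squares over any closed set;
- fitted values in regularized inverse problems, linear or not;
- posterior means.

Such estimators can be discontinuous, and their loss need not concentrate around their risk.

Most earlier work relies on differentiability or on special structure. For convex penalties, Bellec and Zhang (2021) proved that Stein's (1981) unbiased risk estimator is close to the loss, and they derived confidence regions. For discontinuous fits, Stein's formula omits the cost of searching. Tibshirani (2015) and Mikkelsen and Hansen (2018) evaluated the expected omission in particular cases. The confidence balls of Li (1989), Beran and Dümbgen (1998) and Baraud (2004) are centered at selected linear fits. Robins and van der Vaart (2006) allow any center, but compute it from only part of the information in the sample.

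Breiman (1992) proposed the *little bootstrap* for subset selection; see also Ye (1998). Tian (2020) proved, under further conditions, that a related randomized method estimates expected prediction error after a search among linear fits. Oliveira, Lei and Tibshirani (2021) obtained, for any estimator, an unbiased estimator of its risk at an inflated noise level. Wainwright (2025) bounded the error of firmly non-expansive estimators from above with one refit. None of these results yields the realized loss, or a confidence ball of matching radius, for a general non-convex penalty.

Our method uses the minimized criterion $Q$, which is stable even when $\hat\xi$ is not. Stretch the noise slightly, replacing $X$ by $\xi+(1+\epsilon)Z$. The resulting change in $Q$ reveals the loss. The stretched point is unobservable, but bootstrap samples can be made exactly exchangeable with it.

Section 2 estimates loss and determines when the little bootstrap works. Section 3 constructs the confidence sets, treats selection among penalties, and proves that the radius cannot be improved. Proofs are in Section 4. Throughout, the noise is Gaussian, the error bounds are additive on the scale of $L$, and $Q$ is a global minimum, which may be expensive to compute.

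## 2. Bootstrap Loss Estimators

A *noise copy* is a $N(0,\Sigma)$ vector independent of $X$ and of the other copies. If $\Sigma$ is known, copies are simulated. If $X$ is an average of independent, identically distributed Gaussian replicates, rescaled orthogonal contrasts supply them, and $\Sigma$ may be entirely unknown.

Let $\sigma^2$ be the largest eigenvalue of $\Sigma$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. One condition is used.

**C1.** $\sigma^2\le K$, and $Q(\xi)\le Kn$ for each penalty under consideration.

Since $Q(\xi)\le\min\{J(\xi),\,|\xi|^2+J(0)\}$, the second requirement holds whenever $|\xi|^2\le Kn$ and $J(0)=0$. It places no limit on the number of models searched.

Fix $0<\epsilon\le1/2$, and set $s=1+\epsilon$ and $h=s^2-1$. For $u\in R^n$, let $x_u=u+s(X-u)$. Expanding squares gives

$$q(x_u,t)=q(X,t)+\epsilon\{|X-t|^2+s|X-u|^2-|t-u|^2\}. \tag{2.1}$$

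Here and below, $t$ ranges over points with $J(t)<\infty$. The *optimization gap* of $t$ is $g(t)=q(X,t)-Q(X)$.

*One-refit bootstrap.* Let $W$ be a noise copy. Then $X^*=X+h^{1/2}W$ has the same distribution as $x_\xi$. Identity (2.1) at $u=\xi$ suggests the estimator

$$\hat L(t)=n^{-1}\bigl\{|X-t|^2+s|W|^2+\epsilon^{-1}[q(X,t)-Q(X^*)]\bigr\}. \tag{2.2}$$

**Theorem 2.1** *Suppose that Condition C1 holds. There is a random variable $\Omega$ such that, simultaneously for all $t$,*

$$|\hat L(t)-L(t)|\le\Omega+\frac{2g(t)}{n\epsilon},\qquad E\Omega\le CK\{(n\epsilon)^{-1/2}+n^{1/2}\epsilon\}. \tag{2.3}$$

*If $E_\tau$ denotes expectation when the noise and its copy have covariance $\tau^2\Sigma$, then*

$$\int_1^2E_\tau\Omega\,d\tau\le CK\{(n\epsilon)^{-1/2}+\epsilon\}. \tag{2.4}$$

With $\epsilon=n^{-2/3}$, one extra minimization estimates $L(\hat\xi)$ within $O_p(n^{-1/6})$. Two replicates therefore suffice to assess the estimator computed from their average, without knowledge of $\Sigma$. On average over noise levels, $\epsilon=n^{-1/3}$ gives error $O(n^{-1/3})$.

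The theorem covers all approximate minimizers at once, however they were found. For example, let $J$ be zero on a set and infinite off it. Consider the points of that set whose residual sum of squares is within $\Delta_n=o(n^{1/2})$ of the minimum. They may be exponentially numerous and far apart. Yet, under C1 with $K$ fixed, *all of them have the same loss up to $o_p(1)$.* To see this, choose $\epsilon$ in (2.3) with $(1+\Delta_n)/n\ll\epsilon\ll n^{-1/2}$, and note that $\hat L$ varies by $o(1)$ over these points.

*Little bootstrap.* Let $E_*$ denote expectation over $W$ given $X$. For $0<h\le1$, the little bootstrap estimator, in the covariance form due to Breiman and Ye, is

$$\hat L_{LB}=n^{-1}\bigl\{|X-\hat\xi|^2-\operatorname{tr}\Sigma+2h^{-1/2}E_*[W'\hat\xi(X+h^{1/2}W)]\bigr\}. \tag{2.5}$$

**Theorem 2.2** *Under Condition C1, every penalized estimator satisfies*

$$E|\hat L_{LB}-L(\hat\xi)|\le CK\{(nh)^{-1/2}+n^{1/2}h\}. \tag{2.6}$$

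*Conversely, let $\Sigma=I_n$ and $\xi=0$. For all sufficiently large $n$ and every $0<h\le1$, some penalty satisfies C1 with $K=9$ and gives*

$$E|\hat L_{LB}-L(\hat\xi)|\ge c\min\{1,\,(nh)^{-1/2}+n^{1/2}h\}. \tag{2.7}$$

Thus the little bootstrap is uniformly consistent in mean exactly when $nh\to\infty$ and $n^{1/2}h\to0$. Its best worst-case rate is $n^{-1/6}$. The perturbations of constant size that are customary in practice lie outside this range.

Beran's confidence sets rest on a limit law for $n^{1/2}$ times the difference between loss and estimated loss. For general penalties, no such quantity is uniformly tight.

**Theorem 2.3** *Let $\Sigma=I_n$. For all sufficiently large $n$, there is a finite set in $R^n$ whose least squares estimator $\hat\xi$ has the following property. For every estimator $\tilde L$, randomized or not, some $\xi$ satisfies C1 with $K=9$ and*

$$P\{|\tilde L-L(\hat\xi)|>cn^{-1/3}\}\ge c. \tag{2.8}$$

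The best uniform rate over all methods therefore lies between $n^{-1/3}$ and $n^{-1/6}$. We have not determined it.

## 3. Bootstrap Confidence Sets

Let $J_1,\dots,J_M$ be penalties, with associated $q_m$, $Q_m$, $g_m$ and $\hat\xi_m$. Put $d_m=Q_m^{1/2}$. Each $\hat\xi_m$ may itself involve an unrestricted model search. In particular, a $C_p$-estimator with known variance is the case $M=1$.

*Exchangeable bootstrap.* Choose integers $1\le k\le B$. From noise copies $W_0,\dots,W_{B+1}$, form

$$X_b^*=X+\epsilon^{1/2}W_0+(s\epsilon)^{1/2}W_b,\qquad 1\le b\le B+1. \tag{3.1}$$

The common term $W_0$ makes these samples exchangeable with $x_\xi$. The design is related to the parallel Monte Carlo test of Besag and Clifford (1989). Here one set of samples serves to test every value of $\xi$. Define

$$T(x)=\min_m\{d_m(x)-d_m(X^*_{B+1})\},\qquad \hat r=\max_{0\le b\le B+1}|W_b|.$$

Let $\hat T$ be the $k$th smallest of $T(X_1^*),\dots,T(X_B^*)$. The confidence set is

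$$\mathcal C=\{u:\ T(x_u)\ge\hat T,\ |X-u|\le\hat r\}. \tag{3.2}$$

Ties are broken by attaching independent uniform variables to the $B+1$ values being compared, the same variable serving for all $u$. Finally, let

$$\hat Q_m=[d_m(X^*_{B+1})+\hat T]_+^2,\qquad
\hat\rho_m^2(t)=\bigl[\,|X-t|^2+s\hat r^2+\epsilon^{-1}\{q_m(X,t)-\hat Q_m\}\bigr]_+ . \tag{3.3}$$

**Theorem 3.1** *For every $n$, $\xi$, $\Sigma$ and finite family of penalties, with $\alpha=1-k/(B+1)$,*

$$\alpha-(B+3)^{-1}\le P(\mathcal C\ni\xi)\le\alpha. \tag{3.4}$$

*Moreover, $\mathcal C$ lies in the ball with center $t$ and radius $\hat\rho_m(t)$, for every $m$ and $t$.*

All these balls therefore cover $\xi$ simultaneously with probability at least $\alpha-(B+3)^{-1}$. The choice $B=39$, $k=1$ guarantees 95 percent. When $M=1$, $\hat Q_1$ is simply the $k$th smallest of $Q(X_1^*),\dots,Q(X_B^*)$. Replacing these minima by certified lower bounds only enlarges the ball.

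*Bootstrap selection.* Let $\hat m$ minimize $\hat\rho_m(\hat\xi_m)$. Write $\hat\xi_S$ for the selected estimator, $\hat\rho_S$ for its radius, and $\mathcal C_S$ for the resulting ball. Following Beran (1994), we measure the ball by its geometric loss

$$GL(\mathcal C_S)=n^{-1/2}\sup_{u\in\mathcal C_S}|u-\xi|=L^{1/2}(\hat\xi_S)+n^{-1/2}\hat\rho_S. \tag{3.5}$$

**Theorem 3.2** *Suppose that Condition C1 holds and that $\Lambda=\log\{M(B+2)\}\le n$. There are non-negative random variables $\Omega_0,\dots,\Omega_M$ such that, for all $m$ and $t$,*

$$-\Omega_0\le n^{-1}\hat\rho_m^2(t)-L(t)\le\Omega_0+\Omega_m+\frac{2g_m(t)}{n\epsilon}, \tag{3.6}$$

$$E\Omega_0\le CK\{\Lambda/(n\epsilon)\}^{1/2},\qquad E\Omega_m\le CKn^{1/2}\epsilon\quad(m\ge1). \tag{3.7}$$

*If $n\ge8$ and $\epsilon=n^{-2/3}\Lambda^{1/3}$, then*

$$\max\{EL(\hat\xi_S),\ n^{-1}E\hat\rho_S^2\}\le\min_mEL(\hat\xi_m)+CK(\Lambda/n^{1/2})^{1/3}. \tag{3.8}$$

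*If also $K$ is fixed and $\Lambda=o(n^{1/2})$, then for every non-random sequence $m_n$,*

$$GL(\mathcal C_S)\le2L^{1/2}(\hat\xi_{m_n})+o_p(1), \tag{3.9}$$

*with equality when $M=1$.*

Conclusion (3.9) extends the geometric loss found by Beran to arbitrary penalties. It needs neither a limiting risk nor a unique best candidate.

We next compare the radius with that of every other confidence ball, wherever centered. Let $\Sigma=\sigma^2I_n$, and let $\pi$ be a prior with posterior $\Pi_x$. Write $\mathrm{KL}$ for Kullback–Leibler divergence and define

$$J_\pi(t)=\inf\Bigl\{\int|u-t|^2\mu(du)+2\sigma^2\mathrm{KL}(\mu\,|\,\pi):\ \int u\,\mu(du)=t\Bigr\},$$

where $\mu$ ranges over probability measures with finite second moment. The definition of $\Pi_x$ gives

$$\int|x-u|^2\mu(du)+2\sigma^2\mathrm{KL}(\mu\,|\,\pi)
=-2\sigma^2\log\int e^{-|x-u|^2/2\sigma^2}\pi(du)+2\sigma^2\mathrm{KL}(\mu\,|\,\Pi_x). \tag{3.10}$$

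Hence the first term on the right is $Q(x)$ for the penalty $J_\pi$, and the posterior mean is a penalized estimator (cf. Gribonval, 2011).

**Theorem 3.3** *Let $\Sigma=\sigma^2I_n$ with $0<\sigma^2\le K$, and let $\pi_n$ be any priors with $\int|u|^2\pi_n(du)\le Kn$. Take $M=1$, $J=J_{\pi_n}$ and $\epsilon=n^{-2/3}$, with $K$, $B$ and $k$ fixed. When $\xi$ is drawn from $\pi_n$, every estimator $\check\xi$, randomized or not, satisfies*

$$P\{|\check\xi-\xi|\le\hat\rho_S-\delta n^{1/2}\}\to0\qquad\text{for each }\delta>0. \tag{3.11}$$

A competing ball, even a Bayes credible ball, thus has vanishing probability of both covering $\xi$ and being appreciably smaller than $\mathcal C_S$. The coverage guarantee for $\mathcal C_S$ holds at every $\xi$, whether or not the prior is appropriate.

*Remark.* Suppose that $\Sigma=\sigma^2I_n$ with $\sigma^2$ fixed and unknown, and that only a root-$n$ consistent variance estimator is available. Round it to a grid of mesh $n^{-1/2}$ and simulate the copies with that variance. With probability as near one as desired, the rounded value is one of boundedly many non-random numbers $\sigma_n^2=\sigma^2+O(n^{-1/2})$. For each of them, $N(\xi,\sigma^2I_n)$ is contiguous to $N(\xi,\sigma_n^2I_n)$. The $o_p(1)$ consequences of (2.3), (2.6) and (3.6) therefore persist. The finite-sample bounds (3.4) are not claimed in this case.

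## 4. Proofs

Lemma 1 is the Maurey–Pisier rotation argument (Pisier, 1986), stopped at a small angle. Combining concentration with convexity to control a derivative is familiar in statistical mechanics (Auffinger and Chen, 2018). Chatterjee (2014) used related reasoning for convex least squares. Such arguments usually exclude exceptional parameter values. Lemma 2 avoids exceptions by using the fact that a Gaussian law changes little under rescaling by $1+o(n^{-1/2})$. Chatterjee (2019) used that fact for a different purpose.

**Lemma 1** *Let $\psi$ be 1-Lipschitz. Let $Y,\tilde Y$ be centered and jointly Gaussian, each with covariance $r^2\Sigma$ and with cross-covariance $r^2\cos\theta\,\Sigma$, where $0<\theta\le\pi/2$. Then, for all real $\lambda$,*

$$E\exp\{\lambda[\psi(\tilde Y)-\psi(Y)]\}\le\exp(\lambda^2r^2\theta^2\sigma^2/2).$$

**Proof.** By approximation, take $\psi$ smooth. Put $Y_a=Y\cos a+Y^\circ\sin a$, where $Y^\circ$ is an independent copy of $Y$. Then $(Y_0,Y_\theta)$ has the law of $(Y,\tilde Y)$. The derivative $\dot Y_a$ is $N(0,r^2\Sigma)$ and independent of $Y_a$. By Jensen's inequality, the expectation is at most

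$$\theta^{-1}\int_0^\theta E\exp\{\lambda\theta\,\nabla\psi(Y_a)'\dot Y_a\}\,da.$$

Conditioning on $Y_a$ gives the bound. ∎

The function $d=Q^{1/2}$ is an infimum of 1-Lipschitz functions, so it is 1-Lipschitz. Under C1,

$$EQ(\xi+rZ)\le(1+r)^2Kn. \tag{4.1}$$

If $\cos\theta=1/s$, then $\theta^2\le\tan^2\theta=h\le3\epsilon$. For this angle and $r\le3$, Lemma 1, (4.1) and the Cauchy–Schwarz inequality give

$$E|Q(\xi+Y)-Q(\xi+\tilde Y)|\le CK(n\epsilon)^{1/2}. \tag{4.2}$$

Now define

$$\ell_t(r)=r^2|Z|^2-q(\xi+rZ,t)=2rZ'(t-\xi)-|t-\xi|^2-J(t),$$

$$f_Z(r)=\sup_t\ell_t(r)=r^2|Z|^2-Q(\xi+rZ).$$

Each $\ell_t$ is affine, so $f_Z$ is convex. Put $F(r)=Ef_Z(r)$.

**Lemma 2** *Under C1, $F$ is twice continuously differentiable on $(0,\infty)$. For $1/2\le r\le3$,*

$$|F'(r)|\le CKn,\qquad 0\le F''(r)\le CKn^{3/2}.$$

**Proof.** Write $Z=\Sigma^{1/2}G$ with $G$ standard normal. Put $V=|G|^2-n$ and $Q_r=Q(\xi+rZ)$. Since $Q$ grows at most quadratically, we may differentiate the density of $rG$ under the integral sign:

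$$\frac{d}{dr}EQ_r=r^{-1}E[Q_rV],\qquad \frac{d^2}{dr^2}EQ_r=r^{-2}E[Q_r(V^2-3V-2n)].$$

Both multipliers of $Q_r$ have mean zero. Their variances are $2n$ and $8n^2+18n$. Since $|\nabla Q|^2\le4Q$ almost everywhere, the Gaussian Poincaré inequality and (4.1) give

$$\operatorname{Var}Q_r\le4r^2\sigma^2EQ_r\le CK^2n.$$

Apply Cauchy–Schwarz and use $F(r)=r^2\operatorname{tr}\Sigma-EQ_r$. ∎

**Proof of Theorem 2.1.** Let

$$D=f_Z(1+\epsilon)-2f_Z(1)+f_Z(1-\epsilon).$$

Convexity and Lemma 2 give

$$D\ge0,\qquad ED\le CK\epsilon^2n^{3/2}. \tag{4.3}$$

We have $\ell_t(s)=2\ell_t(1)-\ell_t(1-\epsilon)$ and $\ell_t(1)=f_Z(1)-g(t)$. Consequently,

$$0\le q(x_\xi,t)-Q(x_\xi)=f_Z(s)-\ell_t(s)\le D+2g(t).$$

Define the unobservable quantity

$$L^\circ(t)=n^{-1}\{|X-t|^2+s|Z|^2+\epsilon^{-1}[q(X,t)-Q(x_\xi)]\}.$$

By (2.1) with $u=\xi$, the preceding inequality becomes

$$0\le L^\circ(t)-L(t)\le\frac{D+2g(t)}{n\epsilon}. \tag{4.4}$$

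The first part of (2.3) therefore holds with

$$\Omega=\frac{s\bigl||W|^2-|Z|^2\bigr|}{n}+\frac{|Q(X^*)-Q(x_\xi)|}{n\epsilon}+\frac{D}{n\epsilon}.$$

The first term has mean at most $CKn^{-1/2}$, because $\operatorname{Var}|Z|^2\le2nK^2$. The vectors $sZ$ and $Z+h^{1/2}W$ have covariance $s^2\Sigma$ and cross-covariance $s\Sigma$, so (4.2) bounds the second term. Inequality (4.3) bounds the third. This proves (2.3).

Under covariance $\tau^2\Sigma$ with $1\le\tau\le2$, the first two bounds change only by constants. Also,

$$E_\tau D=F(\tau+\tau\epsilon)-2F(\tau)+F(\tau-\tau\epsilon)\le2\epsilon\int_{1/2}^3 1\{|r-\tau|\le2\epsilon\}F''(r)\,dr.$$

The integral of this over $\tau$ is at most $8\epsilon^2\{F'(3)-F'(1/2)\}\le CKn\epsilon^2$. This proves (2.4). ∎

**Proof of Theorem 2.2.** *Upper bound.* Here $s=(1+h)^{1/2}$, so $h/3\le\epsilon\le h/2$. Let $e(x)=x-\hat\xi(x)$, and note that $|e|^2\le Q$. For $Y\sim N(0,\Sigma)$, put

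$$b(Y,r)=2Y'e(\xi+rY),\qquad S(Y)=\epsilon^{-1}\{Q(\xi+sY)-Q(\xi+Y)\}.$$

The quantity $a(Y,r)=2r|Y|^2-b(Y,r)$ is a subgradient of $f_Y$ at $r$, so its mean is $F'(r)$. The secant slope of $f_Y$ over $[1,s]$ equals $(s+1)|Y|^2-S(Y)$ and lies between $a(Y,1)$ and $a(Y,s)$. Hence, for $r=1$ and $r=s$,

$$E|b(Y,r)-S(Y)|\le\epsilon\operatorname{tr}\Sigma+F'(s)-F'(1)\le CK\epsilon n^{3/2}.$$

Let $\tilde Z=(Z+h^{1/2}W)/s$, so that $X^*=\xi+s\tilde Z$. By (4.2) at $r=1$ and $r=s$, we have $E|S(Z)-S(\tilde Z)|\le CK(n/\epsilon)^{1/2}$. Also $E|b(\tilde Z,s)|\le CKn$ by (4.1). Together these bounds give

$$E|b(Z,1)-b(\tilde Z,s)/s|\le CK\{(n/h)^{1/2}+hn^{3/2}\}. \tag{4.5}$$

The Gaussian vector $U=h^{-1/2}W-\tilde Z/s$ is uncorrelated with $\tilde Z$, hence independent of $X^*$. Its covariance is $(h^{-1}-s^{-2})\Sigma$. Therefore

$$2h^{-1/2}W'e(X^*)=b(\tilde Z,s)/s+2U'e(X^*),\qquad E|U'e(X^*)|\le CK(n/h)^{1/2}. \tag{4.6}$$

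Finally,

$$nL(\hat\xi)=|e(X)|^2+|Z|^2-b(Z,1),\qquad n\hat L_{LB}=E_*\{|e(X)|^2+|W|^2-2h^{-1/2}W'e(X^*)\}.$$

Now (2.6) follows from (4.5), (4.6) and Jensen's inequality.

*Lower bound.* With $\xi=0$ and $\Sigma=I_n$, put $\Gamma=Z'\hat\xi$ and $\hat\Gamma=h^{-1/2}E_*[W'\hat\xi(X^*)]$. Then

$$n\{\hat L_{LB}-L(\hat\xi)\}=|Z|^2-n+2(\hat\Gamma-\Gamma). \tag{4.7}$$

First let $h\ge n^{-2/3}$, so that $n^{1/2}h$ is the larger term in (2.7). Take $J(t)=n1\{t\ne0\}$, which gives $\hat\xi(x)=x1\{|x|^2>n\}$. Regressing $W$ on $X^*$ shows that $E\hat\Gamma=E|Z|^21\{(1+h)|Z|^2>n\}$. The bias of $\hat L_{LB}$ is thus

$$2n^{-1}E|Z|^21\{n/(1+h)<|Z|^2\le n\}\ge P\{n-nh/2<|Z|^2\le n\}.$$

The $\chi_n^2$ density exceeds $cn^{-1/2}$ on $[n-n^{1/2},n]$, so the bias is at least $c\min(1,n^{1/2}h)$.

Now let $h<n^{-2/3}$. Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. For a small constant $c_0$, set

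$$z=c_0\min(h^{-1/2},n^{1/2}),\qquad N=\lceil1/\bar\Phi(z)\rceil.$$

Note that $z\ge c_0n^{1/3}$. Draw $v_1,\dots,v_N$ independently from $N(0,I_n)$. Put $J(v_j)=\max_i|v_i|^2-|v_j|^2$, and $J=\infty$ elsewhere. Then $\hat\xi(x)$ maximizes $x'v_j$, and $Q(0)=\max_i|v_i|^2$. The variables $\zeta_j=X'v_j/|X|$ are independent standard normal.

Let $H$ be the event that

- $\max_j|v_j|\le3n^{1/2}$ and $|X|\ge n^{1/2}/2$;
- one of the $\zeta_j$, say $\zeta_*$, exceeds $z+1/z$, and all the others are at most $z$.

The first requirement has probability tending to one, since $P(|v_j|>3n^{1/2})\le e^{-2n}$ and $N\le e^n$. The second has probability tending to $e^{-2}$. Hence, for large $n$,

$$P(H)\ge1/8,\qquad E\Gamma1_H\ge n^{1/2}z/16.$$

The refit can equal $v_j\ne v_*$ only if $h^{1/2}W'(v_j-v_*)\ge|X|(\zeta_*-\zeta_j)$. On $H$, it follows that

$$\hat\Gamma\le h^{-1/2}\sum_{j\ne*}|v_j-v_*|\,\varphi\!\left(\frac{|X|(\zeta_*-\zeta_j)}{h^{1/2}|v_j-v_*|}\right)
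\le6\Bigl(\frac nh\Bigr)^{1/2}e^{-1/(288c_0^2)}\sum_{j:\,\zeta_j\le z}\varphi\!\left(\frac{z-\zeta_j}{12h^{1/2}}\right).$$

The last step uses $\varphi(a+b)\le e^{-a^2/2}\varphi(b)$ for $a,b\ge0$, together with $z^2h\le c_0^2$.

Since $\varphi(z-y)\le\varphi(z)e^{zy}$, the final sum has mean at most $12h^{1/2}N\varphi(z)e^{72c_0^2}$. For large $n$, $N\varphi(z)\le2z$. A small enough $c_0$ therefore makes $E\hat\Gamma1_H\le n^{1/2}z/32$. By (4.7),

$$E|\hat L_{LB}-L(\hat\xi)|1_H\ge n^{-1/2}(z/16-2^{1/2})\ge c\min\{1,(nh)^{-1/2}\}.$$

Some realization of the $v_j$ with $\max_j|v_j|^2\le9n$ attains this bound. ∎

**Proof of Theorem 2.3.** Take $p=\lfloor n^{1/3}\rfloor$ disjoint blocks of $\nu=p^2$ coordinates. Set the remaining coordinates of $\xi$ and $\hat\xi$ to zero.

Independently in each block, draw a dictionary $v_1,\dots,v_N$ from $N(0,I_\nu)$, where $N=\lceil2^{\nu/2}\rceil$. With probability $1/2$, let that block of $\xi$ be a uniformly chosen $v_j$. Otherwise let it be a fresh $N(0,I_\nu)$ vector. Least squares over the product of the dictionaries chooses the nearest $v_j$ in each block. Comparing $\xi$ with the first element of each dictionary shows that $P\{Q(\xi)>9n\}\to0$.

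Given the dictionaries and $X$, the blocks of $\xi$ are independent. In a block with observation $x$, the posterior is a mixture. It gives relative weight $1$ to $N(x/2,I_\nu/2)$ and relative weight

$$w_j=N^{-1}2^{\nu/2}\exp\{|x|^2/4-|x-v_j|^2/2\}$$

to the point $v_j$. Call the block *ambiguous* if, for some $j$,

$$4\le w_j\le8,\qquad\sum_{i\ne j}w_i\le2.$$

Least squares then chooses $v_j$. Its squared error in the block is zero with posterior probability at least $4/7$. For large $\nu$, the Gaussian component makes this error at least $\nu/4$ with posterior probability at least $1/22$.

Suppose that the block of $\xi$ is $v_1$. Then $\log w_1$ is a non-random $o(1)$ term plus a sum of $\nu$ independent, identically distributed variables. These have mean zero, finite positive variance and a density. By the local limit theorem (Shepp, 1964), such a sum falls in any fixed interval of positive length with probability asymptotic to a positive multiple of $\nu^{-1/2}$. Given $x$ and $v_1$, each other $w_i$ has mean $1/N$. Their sum is therefore at most $2$ with probability at least $1/2$.

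Each block is thus ambiguous with probability at least $c/p$, and some block is ambiguous with probability at least $c$. On that event, condition also on the blocks of $\xi$ other than the first ambiguous one. Any interval of length less than $\nu/4$ then misses $nL(\hat\xi)$ with posterior probability at least $1/22$.

Consequently, for fixed dictionaries and every $\tilde L$,

$$P\{|\tilde L-L(\hat\xi)|>\nu/(9n),\ Q(\xi)\le9n\}\ge\tfrac1{22}P\{\text{some block is ambiguous}\}-P\{Q(\xi)>9n\}.$$

The right side does not involve $\tilde L$, and its average over dictionaries is bounded away from zero. Fix dictionaries that attain the average. Since $\nu/n\sim n^{-1/3}$, (2.8) follows. ∎

**Proof of Theorem 3.1.** Put $X_0^*=x_\xi=\xi+sZ$. The vectors $X_0^*,\dots,X_{B+1}^*$ are jointly Gaussian with mean $\xi$. Each has covariance $s^2\Sigma$, because $1+\epsilon+s\epsilon=s^2$. Each pair has cross-covariance $s\Sigma$. They are therefore exchangeable.

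After ties are broken, the rank of $T(X_0^*)$ among $T(X_0^*),\dots,T(X_B^*)$ is uniform. So $\xi$ meets the first requirement in (3.2) with probability exactly $\alpha$. Since $Z,W_0,\dots,W_{B+1}$ are independent and identically distributed, $P(|Z|>\hat r)\le1/(B+3)$. This proves (3.4).

If $u\in\mathcal C$, then $q_m(x_u,t)\ge Q_m(x_u)\ge\hat Q_m$ for every $m$ and $t$. Substituting this and $|X-u|\le\hat r$ into (2.1) gives $|t-u|\le\hat\rho_m(t)$. ∎

**Proof of Theorem 3.2.** Let

$$\omega=\max_m\ \max_{0\le a,b\le B+1}|d_m(X_a^*)-d_m(X_b^*)|.$$

Lemma 1 with $r=s$ and $\cos\theta=1/s$, followed by a union bound, gives $E\omega^2\le CK\epsilon\Lambda$. Since $|\hat T|\le\omega$, we have $|\hat Q_m^{1/2}-d_m(x_\xi)|\le2\omega$. Also $d_m(x_\xi)\le(Kn)^{1/2}+s|Z|$ for all $m$.

Let $L_m^\circ$ and $D_m$ be the quantities in (4.4) for the penalty $J_m$. Before the positive part is taken in (3.3), $n^{-1}\hat\rho_m^2(t)$ differs from $L_m^\circ(t)$ by at most

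$$\Omega_0=\frac{s\bigl|\hat r^2-|Z|^2\bigr|}{n}+\frac{4\omega\{(Kn)^{1/2}+s|Z|+\omega\}}{n\epsilon}.$$

Set $\Omega_m=D_m/(n\epsilon)$. Then (4.4) yields (3.6). Taking the positive part does no harm because $L\ge0$.

Lemma 1 for the Euclidean norm, with $\theta=\pi/2$, gives $E(\hat r-|Z|)^2\le CK\Lambda$. By Cauchy–Schwarz,

$$E\Omega_0\le CK\bigl[\{\Lambda/(n\epsilon)\}^{1/2}+\Lambda/n\bigr].$$

The second term is dominated by the first. Together with (4.3), this proves (3.7).

For every $m$, (3.6) and the definition of $\hat m$ give

$$L(\hat\xi_S)-\Omega_0\le n^{-1}\hat\rho_S^2\le L(\hat\xi_m)+\Omega_0+\Omega_m. \tag{4.8}$$

Taking expectations proves (3.8). Taking square roots and using (3.5) proves (3.9), including the equality for $M=1$. ∎

**Proof of Theorem 3.3.** Jensen's inequality gives $Q(x)\le\int|x-u|^2\pi_n(du)$. Given $\xi$, Condition C1 holds with the constant $K+Q(\xi)/n$, whose prior mean is at most $3K$. The bounds (3.7) and (4.3) are linear in that constant, so they remain valid under the joint law. By (4.8),

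$$\hat\rho_S=|\hat\xi-\xi|+o_p(n^{1/2}),$$

where $\hat\xi$ is the posterior mean. It suffices to prove that $P(\xi\in A)\to0$ for each $\delta>0$, where

$$A=\{u:\ |\check\xi-u|\le|\hat\xi-u|-\delta n^{1/2}\}.$$

Let $\mathcal D$ be generated by $X$ and all auxiliary randomization. The law of $\xi$ given $\mathcal D$ is $\Pi_X$. Fix $0<\beta<1$ and let $H=\{\Pi_X(A)\ge\beta\}$. On $H$, let $t$ be the mean of $\Pi_X(\cdot\,|A)$. By (3.10),

$$g(t)\le\Delta=2\sigma^2\log(1/\beta).$$

For $u\in A$,

$$2(\check\xi-\hat\xi)'(u-\hat\xi)\ge|\hat\xi-u|^2-|\check\xi-u|^2\ge\delta n^{1/2}|\check\xi-\hat\xi|.$$

On $H$ we have $\check\xi\ne\hat\xi$, so averaging over $\Pi_X(\cdot\,|A)$ gives

$$|t-\hat\xi|\ge\delta n^{1/2}/2. \tag{4.9}$$

Both $t$ and $\hat\xi$ have optimization gap at most $\Delta$. The slopes of $\ell_t$ and $\ell_{\hat\xi}$ therefore lie between

$$\epsilon^{-1}\{f_Z(1)-\Delta-f_Z(1-\epsilon)\}\quad\text{and}\quad\epsilon^{-1}\{f_Z(1+\epsilon)-f_Z(1)+\Delta\}.$$

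Hence $|Z'(t-\hat\xi)|\le Y$, where $Y=(D+2\Delta)/(2\epsilon)$.

Now $E(Z\,|\,\mathcal D)=X-\hat\xi$, whereas conditioning further on $\xi\in A$ changes this mean to $X-t$. Thus, on $H$,

$$|t-\hat\xi|^2=(X-\hat\xi)'(t-\hat\xi)-(X-t)'(t-\hat\xi)\le(1+\beta^{-1})E(Y\,|\,\mathcal D).$$

By (4.3), $EY=O(n^{5/6})$. Comparison with (4.9) shows that $P(H)\to0$. Finally, $P(\xi\in A)\le\beta+P(H)$, and $\beta$ is arbitrary. ∎

## References

Auffinger, A. and Chen, W.-K. (2018). On concentration properties of disordered Hamiltonians. *Proc. Amer. Math. Soc.* **146**, 1807–1815.

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Ann. Statist.* **32**, 528–551.

Bellec, P.C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**, 1864–1903.

Beran, R. (1994). Bootstrap variable-selection and confidence sets. Manuscript, University of California, Berkeley.

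Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26**, 1826–1856.

Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika* **76**, 633–642.

Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *J. Amer. Statist. Assoc.* **87**, 738–754.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42**, 2340–2381.

Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* **47**, 2140–2171.

Gribonval, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.* **59**, 2405–2410.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17**, 1001–1008.

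Mikkelsen, F.R. and Hansen, N.R. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **54**, 819–841.

Oliveira, N.L., Lei, J. and Tibshirani, R.J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206**, 167–241. Springer, Berlin.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34**, 229–253.

Shepp, L.A. (1964). A local limit theorem. *Ann. Math. Statist.* **35**, 419–423.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

Tian, X. (2020). Prediction error after model search. *Ann. Statist.* **48**, 763–784.

Tibshirani, R.J. (2015). Degrees of freedom and model search. *Statist. Sinica* **25**, 1265–1296.

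Wainwright, M.J. (2025). Wild refitting for black box prediction. arXiv:2506.21460.

Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Assoc.* **93**, 120–131.
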